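# Global Planning with a Smooth Black-Box Simulator: Rollout Bounds Independent of the Time Step

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper considers the search for a near-optimal sequence of $H$ actions from a finite set, when only the return of each rollout of a deterministic simulator is observed. We assume that the simulator advances a smooth system with time step $1/H$. Let $N$ be the number of rollouts needed for regret $\varepsilon$, in the worst case over $H$ and the state dimension. We determine $\ln\ln N$, up to a factor that depends only on the number of actions, in terms of the accuracy, the physical duration $B$, and the bounds on the derivatives. The characterization holds whenever $B$ and $1/\varepsilon$ exceed absolute constants. For systems with $r$ bounded derivatives and fixed $B$, we prove the sharper result that $\ln N$ is of order $\varepsilon^{-1/r^2}$, up to a logarithmic factor. At fixed accuracy, $\ln\ln N$ is of order $B/r+\sqrt B$. For fixed $B$, the number $N$ is quasi-polynomial in $1/\varepsilon$ if and only if the bound on the $j$th derivatives is $\exp(O(j\ln^2 j))$. The upper bounds use one parallel batch of rollouts, and the lower bounds apply to adaptive randomized planners. We count rollouts and not offline computation.

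## 1. Introduction

Many engineering decisions are evaluated with a physics simulator. Such a simulator takes small time steps, so that even a short physical process becomes a planning problem with a very long horizon. For instance, Kawaguchi, Maruyama, and Zheng (2016) studied when to open a vent during a nuclear accident. Their problem has two actions and $86{,}400$ steps, and one rollout takes about fifteen minutes.

Research on such problems has taken two directions. Tree search competes with every action sequence, but its worst-case cost is exponential in the number of steps. Policy search avoids this cost by competing only with a small family of policies chosen by an expert. Kawaguchi et al. took the second direction and optimized a two-parameter threshold policy with their LOGO algorithm. This leaves open how many rollouts it takes to compete with *all* action sequences, when the only prior knowledge is that the physics is smooth.

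In this paper, we answer this question with an algorithm (Section 3) and with upper and lower bounds (Section 4). The worst-case cost stops growing as the time step is refined, and the smoothness enters it *twice*. With $r$ derivatives, the dynamics can record $m$ separate decisions only with amplitude $m^{-r}$. The reward can hide a peak of that width only with height $(m^{-r})^r$. Thus, about $\exp(\varepsilon^{-1/r^2})$ rollouts are necessary. Our main technical result is that, up to a logarithm in the exponent, they are also sufficient, although the natural discretization produces about $\exp(\varepsilon^{-1/r})$ candidates.

The same analysis covers any scale of derivative bounds, from once-differentiable systems to Gevrey systems, and any sufficiently large physical duration (Theorem 3). For very smooth systems, a second obstacle appears, which comes from the fact that actions do not commute.

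## 2. Long-Horizon Planning on a Black-Box Simulator

There are $K\ge2$ actions. The state space is $\mathbb R^{D_S}$ with an arbitrary norm. A *system* with horizon $H$ consists of an initial state $s_0$, a reward function $R$, and transition maps
$$T_a(s)=s+\frac1H F_a(s),\qquad a\in\{1,\dots,K\}.$$
Every one-step integrator has this form, since $F_a$ may depend on $H$. For a string $u$ of actions, let $\Phi_u$ be the composition of its transition maps, with the first action applied first. The *duration* of $u$ is its length divided by $H$. The return of a sequence $\mathbf a\in\{1,\dots,K\}^H$ is
$$V(\mathbf a)=R(\Phi_{\mathbf a}(s_0)).$$
Running rewards and explicit time dependence are represented by additional state coordinates.

A planner knows $K$ and $H$ but not the system. In each *rollout*, it submits a sequence and observes its return. It finally outputs a sequence $\hat{\mathbf a}$, and its *regret* is $\max_{\mathbf a}V(\mathbf a)-V(\hat{\mathbf a})$. As the system is deterministic, this maximum is at least the value of every feedback policy.

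Without further assumptions, one good sequence can be hidden among $K^H$. Optimistic planning restores tractability through discounting (Hren & Munos, 2008; Bubeck & Munos, 2010; Bartlett, Gabillon, Healey, & Valko, 2019). However, a fixed physical discount rate gives a per-step factor $1-O(1/H)$, so the worst-case bounds remain exponential in $H$. Beaudin, Sonmez, Krasowski, and Arcak (2026) also find an exponential dependence on the horizon for sampling-based control. Dynamic programming needs access to the transitions and has a cost exponential in $D_S$ (Chow & Tsitsiklis, 1989). For policy search, the bounds of LOGO, later improved by Bartlett, Gabillon, and Valko (2019), rest on assumptions about the value as a function of the policy parameter. For threshold policies, such assumptions do not follow from the smoothness of the physics.

We place the assumption on the physics itself. We write $\|D^jf\|$ for the supremum, over all states, of the multilinear operator norm of the $j$th derivative. In particular, $\|f\|$ is the supremum norm.

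**Assumption 1 (Smooth physics).** Let $B\ge1$ and $1=\Lambda_1\le\Lambda_2\le\dots\le\infty$. We have $\|F_a\|\le B$ and $\|R\|\le1$. For each $j\ge1$ with $\Lambda_j<\infty$, the maps $F_a$ and $R$ are $C^j$ and
$$\|D^jF_a\|\le B\,(j^2\Lambda_j)^j,\qquad \|D^jR\|\le(j^2\Lambda_j)^j.$$

Since time is scaled to $[0,1]$, the constant $B$ is proportional to the physical duration. The factor $j^2$ is a normalization that ensures the existence of cutoff functions in the class. The choice $\Lambda_j=1$ for $j\le r$ and $\Lambda_j=\infty$ for $j>r$ gives the *$C^r$ class*. The choices $\Lambda_j=j^s$ with $s\ge0$ give Gevrey classes.

**Definition 1 (Rollout complexity).** Given $K$, $B$ and $\Lambda$, the rollout complexity $N(\varepsilon)$ is the smallest $n$ with the following property. For each $H$, some planner, possibly adaptive and randomized, uses at most $n$ rollouts and has regret at most $\varepsilon$ with probability at least $2/3$ on every system with horizon $H$ that satisfies Assumption 1.

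**Definition 2 (Resolution function).** For $x\ge0$, let
$$\psi(x)=\inf_{j\ge1}\Big(\frac xj+\ln\Lambda_j\Big).$$

Intuitively, a bump of height $e^{-x}$ in the class can be as narrow as $e^{-\psi(x)}$. The function $\psi$ is nondecreasing, concave and $1$-Lipschitz, and $\psi(0)=0$. For the $C^r$ class, $\psi(x)=x/r$. Throughout, $L=\ln(1/\varepsilon)$.

## 3. Sparse Refinement Planning (SRP) Algorithm

The algorithm has three integer parameters: a branching number $m\ge2$, a matching order $q\ge1$, and an interaction order $k\ge1$.

### 3.1 Predecessor: Matching Subsequence Counts

For strings $u$ and $w$, let
$$\nu_w(u)=H^{-|w|}\times(\text{number of occurrences of $w$ as a subsequence of $u$}),$$
where a subsequence need not be contiguous. These numbers are discrete versions of the iterated integrals of Chen (1957) and Fliess (1981). Two short inputs with the same low-order iterated integrals have almost the same effect on a smooth system. This fact underlies high-order numerical schemes (Grüne & Kloeden, 2001; Lyons & Victoir, 2004), and Hanson and Raginsky (2024) use the same expansion in learning theory.

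It suggests a simple planner. Divide the horizon into $m$ blocks, keep one string for each approximate value of the counts with $|w|\le r$, and try all concatenations. On the $C^r$ class, this gives regret $O(m^{-r})$ with $\exp(O(m\ln m))$ rollouts. This is the case $k=1$ below. With $k=r$, SRP obtains regret $O(m^{-r^2})$ with a budget of the same form.

### 3.2 Description of SRP

The whole horizon is the block of level $0$. The *children* of a block are obtained by cutting it into $m$ consecutive pieces whose lengths differ by at most one, and discarding empty pieces. We use the levels $0,\dots,k$. A block of level $\ell$ has at most $\lceil H/m^\ell\rceil$ steps. Hence, it is a single step or has duration at most
$$\tau_\ell=2m^{-\ell}.$$

On a block of level $\ell\ge1$ with at least two steps, two strings are *equivalent* if they have the same value of $\lfloor\nu_w/\tau_\ell^{q+1}\rfloor$ for all $1\le|w|\le q$. On a single step, each action is equivalent only to itself. We fix a representative of each class. To *round* a block is to replace its string by the representative.

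We now define an estimate $\hat V_\ell(\mathbf a,J)$ for a sequence $\mathbf a$ and a set $J$ of at most $k$ blocks of level $\ell$. If $\ell=k-1$, we set $\hat V_\ell(\mathbf a,J)=V(\mathbf a)$. Otherwise, let $\mathcal C$ be the set of children of the blocks in $J$. For $J'\subseteq\mathcal C$, let $\mathbf a^{J'}$ be $\mathbf a$ with all blocks of $\mathcal C\setminus J'$ rounded. We set
$$\hat V_\ell(\mathbf a,J)=\sum_{J''\subseteq\mathcal C,\ |J''|\le k}\ \sum_{J'\subseteq J''}(-1)^{|J''\setminus J'|}\,\hat V_{\ell+1}(\mathbf a^{J'},J').\tag{1}$$
Finally, let $\mathbf a^\circ$ be $\mathbf a$ with all blocks of level $k$ rounded, and set $\hat V(\mathbf a)=\hat V_0(\mathbf a^\circ,\{\text{whole horizon}\})$.

**Algorithm 1 (SRP).**

1. Form the set $\mathcal D$ of all sequences whose returns appear in $\hat V(\mathbf a)$ for some $\mathbf a$.
2. Roll out every sequence in $\mathcal D$.
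3. Return a maximizer of $\hat V$.

The set $\mathcal D$ does not depend on the system, so all rollouts can run in parallel. The returned sequence need not belong to $\mathcal D$.

Equation (1) is a truncated anchored decomposition (Kuo, Sloan, Wasilkowski, & Woźniakowski, 2010), and its use across levels is in the spirit of sparse grids (Smolyak, 1963). Here, the anchor depends on the sequence being estimated. Each rollout is coarse almost everywhere and is refined in at most $k$ places per level.

## 4. Theoretical Results: Finite-Time Regret Analysis

We first bound the regret of SRP for general parameters. We then prove lower bounds for all planners and combine the two.

### 4.1 Analysis for General Parameters

Assumption 1 holds throughout this subsection. For a $C^p$ map $f$ and $\rho>0$, define
$$\|f\|_{\rho,p}=\sum_{j=0}^p\frac{\rho^j}{j!}\|D^jf\|.$$
At order $p$, we say that a map $\Phi$ *takes $\rho$ to $\rho'$* if $\sum_{j=1}^p\rho^j\|D^j\Phi\|/j!\le\rho'$.

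**Lemma 1.** *Let $p\ge1$.*

*(a) If $\Phi$ takes $\rho$ to $\rho'$, then $\|f\circ\Phi\|_{\rho,p}\le\|f\|_{\rho',p}$. If also $\Psi$ takes $\rho'$ to $\rho''$, then $\Psi\circ\Phi$ takes $\rho$ to $\rho''$.*

*(b) If both $\Phi$ and $\bar\Phi$ take $\rho$ to $\rho'\ge\rho$, then*
$$\|f\circ\Phi-f\circ\bar\Phi\|_{\rho,p-1}\le\frac p\rho\,\|f\|_{\rho',p}\,\|\Phi-\bar\Phi\|_{\rho,p-1}.$$

*(c) If $\|f\|\le\eta$ and $\rho^p\|D^pf\|\le\eta$, then $\|f\|_{\rho,p}\le24\eta$.*

*(d) Suppose that $\Lambda_p<\infty$ and $\rho\le\rho_p:=(p^2\Lambda_p)^{-2}$. Then $T_a$ takes $\rho$ to $(1+2B/H)\rho$. Moreover, $\|F_a\|_{\rho,p}\le3B$ and $\|R\|_{\rho,p}\le3$.*

*Proof.* (a) By Faà di Bruno's formula, for $j\le p$ the number $\|D^j(f\circ\Phi)\|/j!$ is at most the coefficient of $x^j$ in
$$\sum_{i=0}^p\frac{\|D^if\|}{i!}\Big(\sum_{l=1}^p\frac{\|D^l\Phi\|}{l!}x^l\Big)^i.$$
Set $x=\rho$. For the second claim, take $f=\Psi$ and omit the term $i=0$.

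(b) The map $\Phi_\theta=\theta\Phi+(1-\theta)\bar\Phi$ takes $\rho$ to $\rho'$ for $\theta\in[0,1]$, and
$$f\circ\Phi-f\circ\bar\Phi=\int_0^1(Df\circ\Phi_\theta)(\Phi-\bar\Phi)\,d\theta.$$
The norms are submultiplicative by Leibniz's rule. Now use (a) and $\|Df\|_{\rho',p-1}\le(p/\rho')\|f\|_{\rho',p}$.

(c) Kolmogorov's inequality (Kolmogorov, 1949) states that if $g\in C^p(\mathbb R)$ and both $g$ and $g^{(p)}$ are bounded, then
$$\|g^{(j)}\|\le\tfrac\pi2\|g\|^{1-j/p}\|g^{(p)}\|^{j/p}\qquad(0\le j\le p).$$
Apply it to $f$ restricted to a line and composed with a linear functional of norm one. By polarization, the norm of a symmetric $j$-linear map is at most $j^j/j!\le e^j$ times its norm on the diagonal. Hence $\rho^j\|D^jf\|\le\frac\pi2e^j\eta$. Summing gives $\frac\pi2e^e\eta\le24\eta$.

(d) For $1\le j\le p$, we have $\rho^{j-1}(j^2\Lambda_j)^j\le1$. Therefore $\sum_{j=1}^p\rho^j(j^2\Lambda_j)^j/j!\le2\rho\le2$, which gives all three claims. ∎

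We use two constants:
$$G=9KBq^5\Lambda_q^2,\qquad \Gamma=7000\,k^6\Lambda_k^2e^{6B}.$$
We assume that both are finite. The next lemma is a quantitative form of the classical fact in Section 3.1. It matters later that $G$ is only linear in $B$.

**Lemma 2.** *Let $u$ and $\bar u$ be nonempty strings of equal length, with duration at most $\tau\le1/G$. If $|\nu_w(u)-\nu_w(\bar u)|\le\tau^{q+1}$ for all $1\le|w|\le q$, then $\|\Phi_u-\Phi_{\bar u}\|\le(G\tau)^{q+1}$.*

*Proof.* Let $Q_af=f\circ T_a-f$ and $Q_w=Q_{w_1}\cdots Q_{w_{|w|}}$. Put $\gamma=G/K$. Since $H\ge1/\tau\ge2Bq$, we have $(1+2B/H)^q\le3$. We may thus apply Lemma 1(b) and (d) to the pair $T_a,\mathrm{id}$ with the radii $(\rho_q/3)(1+2B/H)^i$, $0\le i\le q$. We start from $Q_a\,\mathrm{id}=F_a/H$, whose norm is at most $3B/H$. Each further $Q_a$ uses one derivative and costs a factor of at most $(3q/\rho_q)(3B/H)=\gamma/H$. Hence
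$$\|Q_w\,\mathrm{id}\|\le(\gamma/H)^{|w|}\qquad(1\le|w|\le q+1).$$

Now expand $\Phi_u=(I+Q_{u_1})\cdots(I+Q_{u_{|u|}})\,\mathrm{id}$. The terms with at most $q$ factors $Q$ sum to
$$\mathrm{id}+\sum_{1\le|w|\le q}\nu_w(u)H^{|w|}Q_w\,\mathrm{id}.$$
Group the other terms by the positions of their last $q+1$ factors $Q$. Each group sums to $(Q_w\,\mathrm{id})\circ\Phi_{u'}$, where $|w|=q+1$ and $u'$ is a prefix of $u$. There are at most $(\tau H)^{q+1}$ groups, so their total norm is at most $(\gamma\tau)^{q+1}$. Subtracting the expansion for $\bar u$, we obtain
$$\|\Phi_u-\Phi_{\bar u}\|\le2(K\gamma)^q\tau^{q+1}+2(\gamma\tau)^{q+1}\le(K\gamma\tau)^{q+1}.\qquad∎$$

The following lemma is the main step. Rounding $M$ blocks with error $\eta$ each changes the return by $O(M\eta)$. We show that the truncated decomposition raises this error to the power $k$, using only $k$ derivatives.

**Lemma 3.** *Fix $M$ disjoint blocks and the actions outside them. On block $i$, let $u_i$ and $\bar u_i$ be strings that are equal or have duration at most $\tau$. Suppose that $M\tau\le2$ and $\|\Phi_{u_i}-\Phi_{\bar u_i}\|\le\eta$, where $0<\eta\le\tau$. Let $v(J)$ be the return obtained by using $u_i$ for $i\in J$ and $\bar u_i$ for $i\notin J$. Then*
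$$\Big|\,v(\{1,\dots,M\})-\sum_{|J|\le k}\ \sum_{J'\subseteq J}(-1)^{|J\setminus J'|}v(J')\Big|\le(\Gamma M\eta)^k.$$

*Proof.* Number the blocks in time order. Let $\bar U_if=f\circ\Phi_{\bar u_i}$ and $E_if=f\circ\Phi_{u_i}-f\circ\Phi_{\bar u_i}$. Let $W_0,\dots,W_M$ be the composition operators of the fixed strings outside the blocks. Then
$$v(\{1,\dots,M\})=\big[W_0(\bar U_1+E_1)W_1\cdots(\bar U_M+E_M)W_MR\big](s_0).$$
In the expansion of this product, the term that contains $E_i$ exactly for $i\in J$ equals $\sum_{J'\subseteq J}(-1)^{|J\setminus J'|}v(J')$.

Group the terms with more than $k$ factors $E$ by their first $k$ indices $i_1<\dots<i_k$. There are at most $M^k$ groups. The sum of a group is a product of $E_{i_1},\dots,E_{i_k}$ and composition operators, applied to
$$f=R\circ\Phi_{u'}-R\circ\Phi_{\bar u'}$$
and evaluated at $s_0$. Here, $u'$ and $\bar u'$ are the strings that follow block $i_k$ when the later blocks all use $u_i$ or all use $\bar u_i$, respectively.

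We next bound $f$ and $\Delta_i:=\Phi_{u_i}-\Phi_{\bar u_i}$. Put $\delta=\eta/\tau\le1$. The reward is $1$-Lipschitz, and any composition of at most $H$ steps is $e^B$-Lipschitz. Changing one block at a time gives
$$\|f\|\le e^BM\eta\le2e^B\delta.$$
Put $\rho_*=e^{-2B}\rho_k$. By Lemma 1(a) and (d), any composition of at most $H$ steps takes $\rho_*$ to $\rho_k$. Hence $\|f\|_{\rho_*,k}\le6$. Also, $\Phi_u-\mathrm{id}$ is a sum of $|u|$ terms, each of which is some $F_a/H$ composed with the preceding steps. Hence $\|\Delta_i\|_{\rho_*,k}\le6B\tau$. It follows that
$$\|D^kf\|\le6(k/\rho_*)^k,\qquad\|D^k\Delta_i\|\le6B\tau(k/\rho_*)^k.$$
Choose the radius
$$\sigma=\frac{\rho_*}{k}\Big(\frac{\delta}{6B}\Big)^{1/k}\le\rho_k.$$
Then $\sigma^k\|D^k\Delta_i\|\le\eta$ and $\sigma^k\|D^kf\|\le\delta$. Lemma 1(c) gives
$$\|\Delta_i\|_{\sigma,k}\le24\eta,\qquad\|f\|_{\sigma,k}\le48e^B\delta.$$

We measure a function of the state at time $t$ with the radius $\sigma_t=\sigma(1+2B/H)^{t-H}$, which lies in $[e^{-2B}\sigma,\sigma]$. By Lemma 1(a) and (d), the composition operators do not increase these norms. By Lemma 1(b), each $E_i$ uses one derivative and costs a factor of at most $24k\eta e^{2B}/\sigma$. Thus, each group contributes at most
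$$\Big(\frac{24k\eta e^{2B}}{\sigma}\Big)^k48e^B\delta=288Be^B\big(24k^6\Lambda_k^2e^{4B}\eta\big)^k\le(\Gamma\eta)^k.$$
In the equality, the factor $\delta$ from $f$ cancels the factor $1/\delta$ from $\sigma^{-k}$. Summing over the groups proves the lemma. ∎

With Lemmas 2 and 3, we can bound the regret of the algorithm.

**Theorem 1.** *Suppose that Assumption 1 holds, that $\Lambda_q$ and $\Lambda_k$ are finite, and that*
$$\beta:=4k\Gamma(2G)^{q+1}m^{-q}\le\tfrac12.$$
*Then $|V(\mathbf a)-\hat V(\mathbf a)|\le3\beta^k$ for every $\mathbf a$, and the regret of SRP is at most $6\beta^k$. For all $H$ and $D_S$, the number of rollouts is at most*
$$n_0:=\exp\big(5k^3qK^q\,m\ln m\big).$$

*Proof.* Let $\eta_\ell=(G\tau_\ell)^{q+1}$. The condition on $\beta$ implies $4k/m^q\le1/2$, as well as $\tau_\ell\le1/G$ and $\eta_\ell\le\tau_\ell$ for $\ell\ge1$. By Lemma 2, rounding a block of level $\ell$ changes its map by at most $\eta_\ell$. There are at most $m^k$ blocks of level $k$, so
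$$|V(\mathbf a)-V(\mathbf a^\circ)|\le e^Bm^k\eta_k=e^B(2G)^{q+1}m^{-qk}\le\beta^k.$$

Consider a use of (1) in which $\mathcal C$ consists of blocks of level $\ell$. We have $|\mathcal C|\le\min(km,m^\ell)$, so Lemma 3 applies with $\tau=\tau_\ell$ and $\eta=\eta_\ell$. If the estimates on the right side of (1) were exact, the error would therefore be at most $(\Gamma km\eta_\ell)^k$. The right side has at most $\sum_{i=0}^k(2km)^i\le(4km)^k$ terms, each with coefficient $\pm1$. Unrolling the recursion gives
$$|V(\mathbf a^\circ)-\hat V(\mathbf a)|\le\sum_{\ell=1}^{k-1}(4km)^{k(\ell-1)}(\Gamma km\eta_\ell)^k\le\sum_{\ell\ge1}\Big[\beta\Big(\frac{4k}{m^q}\Big)^{\ell-1}\Big]^k\le2\beta^k.$$
This proves the uniform bound, and the regret is at most twice that bound.

It remains to count $\mathcal D$. Along one branch of the recursion, at most $km$ children are created at each level $1,\dots,k-1$. Each is either rounded and never changed again, or refined. The blocks refined last have at most $km$ children, and these carry representatives because we started from $\mathbf a^\circ$. Thus, a sequence in $\mathcal D$ is determined by at most $k^2m$ labels, each of which is a class or the word "refine".

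There are fewer than $2K^q$ strings $w$ with $1\le|w|\le q$. Each rounded count takes at most $m^{k(q+1)}$ values, since $0\le\nu_w\le1$. Hence, a label has at most $1+m^{2k(q+1)K^q}\le m^{5kqK^q}$ values, and $|\mathcal D|\le n_0$. ∎

### 4.2 Lower Bounds for All Planners

We use the standard hidden-peak argument (Nemirovski & Yudin, 1983).

**Lemma 4.** *Consider a finite family of systems with a common horizon that satisfy Assumption 1 and have maximum return greater than $\varepsilon$. Suppose that every action sequence has a nonzero return in at most a fraction $p$ of them. Then $N(\varepsilon)\ge\frac{2}{3p}-1$.*

*Proof.* Fix the random choices of a planner with $n$ rollouts, and answer every rollout with $0$. This determines at most $n+1$ sequences, including the output. On all but a fraction $(n+1)p$ of the family, these sequences all have return $0$. On those systems, this is the actual run, and the regret exceeds $\varepsilon$. Averaging over the random choices gives $(n+1)p\ge2/3$. ∎

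Our constructions use Euclidean norms and a radial cutoff $\chi(z)=\chi_0(\|z\|^2)$. It takes values in $[0,1]$, equals $1$ for $\|z\|\le1$, and vanishes for $\|z\|\ge2$. The usual function $\chi_0$ built from $e^{-1/t}$ is of Gevrey order two. By the chain rule, $\|D^j\chi\|\le(c_0j^2)^j$ in every dimension, with an absolute constant $c_0$.

Call a map *$(A,C)$-bounded* if $\|f\|\le A$ and $\|D^jf\|\le A(Cj^2\Lambda_j)^j$ for all $j\ge1$. We use three facts.

- By Leibniz's rule, the product of an $(A,C)$-bounded map and an $(A',C')$-bounded map is $(AA',C+C')$-bounded.
- If all $F_a$ are $(A,C)$-bounded and $R$ is $(1,C)$-bounded, then multiplying the norm of the state space by $C$ gives Assumption 1 for every $B\ge AC$.
- By the definition of $\psi$,
$$e^{-x}e^{j\psi(x)}\le\Lambda_j^j\qquad(j\ge1).\tag{2}$$

A *base system* has no reward, has $(C_1,C_1)$-bounded maps $F_a$, and has a group $y$ of coordinates with $\|y_t\|\le3$ along every trajectory. Here, $C_1$ is an absolute constant that is large enough for the two examples in the proof of Theorem 2. The next lemma turns a small difference in $y$ into a hidden peak.

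**Lemma 5.** *There are absolute constants $c\in(0,1]$ and $B_0$ with the following property. Let $H\ge B\ge B_0$ and $\varepsilon\le1/2$, and put*
$$Y=\psi(L)+cB.$$
*There is a weighted average $\bar y$ of the values $y_t$ with $t\ge H/2$, whose weights depend only on $H$ and $B$, such that the following holds. For every base system and every sequence $\mathbf a^*$, some system satisfying Assumption 1 has $V(\mathbf a^*)=2\varepsilon$, and has $V(\mathbf a)=0$ whenever $\|\bar y(\mathbf a)-\bar y(\mathbf a^*)\|\ge e^{-Y}$.*

*Proof.* Add a clock $\vartheta_t=t/H$ if there is none. Add a vector $z$ of the same dimension as $y$, whose component of every $F_a$ is
$$\chi(z)\big[\alpha z+g(\vartheta)\chi(y/3)\,y\big],\qquad g(\vartheta)=\chi(16\vartheta-10).$$
The function $g$ vanishes outside $[1/2,3/4]$ and equals $1$ on $[9/16,11/16]$. Define the reward by
$$R=2\varepsilon\,\chi\big(2e^{\psi(L)}z\big).$$
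For $\alpha\ge3$ and an absolute constant $C$, the maps $F_a$ are $(C\alpha,C)$-bounded, and (2) shows that $R$ is $(1,C)$-bounded. Thus, Assumption 1 holds with $\alpha=B/C^2$ after rescaling the norm. We take $C\ge1$ and $B_0\ge\max(16,3C^2)$, so that $3\le\alpha\le H$. Below, we keep using the unscaled norm.

While $\|z_t\|\le1$, the recursion is linear:
$$z_{t+1}=(1+\alpha/H)z_t+g(t/H)\,y_t/H.$$
Let $\omega_t=(1+\alpha/H)^{H-1-t}g(t/H)/H$, let $\Omega=\sum_{t<H}\omega_t$, and let $\bar y=\sum_{t<H}\omega_ty_t/\Omega$. At least $H/16$ indices $t$ satisfy both $g(t/H)=1$ and $H-1-t\ge H/4$. Since $1+\alpha/H\ge2^{\alpha/H}$, we get
$$\Omega\ge2^{\alpha/4}/16\ge e^{cB}$$
for suitable absolute constants $c$ and $B_0$.

Choose $z_0$ by solving the linear recursion backward along $\mathbf a^*$ from $z_H=0$. As $\alpha\ge3\ge\|y_t\|$, this solution stays in the unit ball. It is therefore the actual trajectory, and $V(\mathbf a^*)=2\varepsilon$.

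Now consider any $\mathbf a$. If $\|z_t\|\ge1$ at some time, the next increment of $z$ has a nonnegative inner product with $z_t$. By induction, $\|z_H\|\ge1$, and the return is $0$. Otherwise, $z_H=\Omega(\bar y(\mathbf a)-\bar y(\mathbf a^*))$. Since $R$ vanishes for $\|z\|\ge e^{-\psi(L)}$, the claim follows. ∎

The following lemma shows that counts of short subsequences can store many bits. Its recursion is the one that Mal'cev (1953) used to define nilpotent semigroups.

**Lemma 6.** *Let $j\ge4$. For some $d\ge2^{j-1}/j$, there are $2^d$ strings over $\{1,2\}$, of a common length at most $8^j/4$, with the following property. Their subsequence counts agree for all $|w|<j$, and their vectors of counts for $|w|=j$ are pairwise distinct.*

*Proof.* Let $x_1,x_2$ be noncommuting variables, and put $\mu(u)=\prod_t(1+x_{u_t})$. The coefficients of $\mu(u)$ are the subsequence counts of $u$. Let $\mathfrak L_1$ be the span of $x_1,x_2$, and let $\mathfrak L_{i+1}=[\mathfrak L_i,\mathfrak L_1]$. This is the homogeneous part of degree $i+1$ of the free Lie algebra. Witt's formula (see Reutenauer, 1993) states that
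$$d:=\dim\mathfrak L_j=\frac1j\sum_{i\mid j}\operatorname{M\ddot ob}(i)\,2^{j/i},$$
where $\operatorname{M\ddot ob}$ is the Möbius function. Hence $2^{j-1}/j\le d\le2^j$.

Say that a pair $(u,\bar u)$ of strings of length $n$ *realizes* $\lambda\in\mathfrak L_i$ if $Z:=\mu(u)-\mu(\bar u)$ equals $\lambda$ plus terms of degree greater than $i$. Given such a pair, choose a string $v$ such that $v\bar u$ contains $n$ ones and $2n$ twos. Then
$$\mu(uv\bar u)-\mu(\bar uvu)=Z\mu(v)\mu(\bar u)-\mu(\bar u)\mu(v)Z.$$
The part of degree $i$ vanishes, and the part of degree $i+1$ is $n[\lambda,x_1+2x_2]$. Thus, a pair of length $4n$ realizes this element. In the same way, we can realize $n[\lambda,2x_1+x_2]$.

The pair $(1,2)$ realizes $x_1-x_2$, so a pair of length $4$ realizes $3[x_1,x_2]$, which spans $\mathfrak L_2$. Since $x_1+2x_2$ and $2x_1+x_2$ span $\mathfrak L_1$, induction gives pairs of length $4^{j-1}$ that realize a basis $\lambda_1,\dots,\lambda_d$ of $\mathfrak L_j$.

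Concatenate one string from each of these $d$ pairs, in a fixed order. Modulo terms of degree greater than $j$, the value of $\mu$ on the concatenation is a fixed element plus $\sum_ib_i\lambda_i$, where $b\in\{0,1\}^d$ records the choices. These values are distinct and differ only in degree $j$. ∎

**Theorem 2.** *There are absolute constants $B_0$ and $L_0$ such that the following holds for all $K\ge2$, all $\Lambda$, all $B\ge B_0$ and all $L\ge L_0$. Let $Y$ be as in Lemma 5.*

*(i) With $m=\lfloor e^{\psi(Y-3)}\rfloor$, we have $N(\varepsilon)\ge\frac23e^{m/512}-1$. This many rollouts are needed at every horizon $H\ge\max(8m,B)$, already in state dimension three.*

*(ii) With $j=\lfloor\sqrt{Y/3}\rfloor$, we have $N(\varepsilon)\ge\frac23\,2^{2^{j-1}/j}-1$.*

*(iii) We have $N(\varepsilon)\ge\frac23\,2^{\lfloor\sqrt L\rfloor}-1$.*

*Proof.* We enlarge $B_0$ so that $j\ge4$ and $8^j\ge B$. This is possible because $Y\ge cB$.

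(i) Put $x=Y-3$. For each $\xi\in\{-1,1\}^m$, take a clock $\vartheta$ and a scalar $y$ with $y_0=0$. The $y$-component of $F_a$ is
$$\pm\,e^{-x}\sum_{l=0}^{m-1}\xi_l\,\chi(8m\vartheta-4l-2),$$
with the plus sign exactly for $a=1$. The bumps are nonzero on disjoint subintervals of $[0,1/2]$. Since $m\le e^{\psi(x)}$, inequality (2) shows that this is a base system.

Let $h_l=H^{-1}\sum_{t<H}\chi(8mt/H-4l-2)$. For $H\ge8m$, we have $1/(8m)\le h_l\le1/m$. The value of $y$ is constant after time $H/2$. Hence
$$\bar y(\mathbf a)=e^{-x}\sum_l\xi_lb_l(\mathbf a),$$
where $|b_l(\mathbf a)|\le h_l$ and $b_l$ does not depend on $\xi$. Choose $\mathbf a^*$ with $b_l(\mathbf a^*)=\xi_lh_l$, so that $\bar y(\mathbf a^*)\ge e^{-x}/8$, and apply Lemma 5.

As $e^{-Y}<e^{-x}/16$, a nonzero return requires $\sum_l\xi_lb_l(\mathbf a)\ge1/16$. Since $\sum_lb_l(\mathbf a)^2\le1/m$, Hoeffding's inequality shows that this holds for at most a fraction $e^{-m/512}$ of the vectors $\xi$. Lemma 4 gives the claim.

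(ii) Treat every action other than $1$ as action $2$. Let $y$ have a coordinate for each string over $\{1,2\}$ of length at most $j$. Initially, the coordinate of the empty string is $1$ and all others are $0$. Define $P_a$ by $(P_ay)_{wa}=y_w$ for $|w|<j$, with all other coordinates zero, and put
$$F_a(y)=\chi(y/3)P_ay.$$
Since $\|P_a\|\le1$, every trajectory satisfies $\|y_t\|\le(1+1/H)^H<3$. Thus, this is a base system, and the coordinate $w$ of $y_t$ equals $\nu_w$ of the first $t$ actions.

Take $H=8^j$, and pad the strings of Lemma 6 with action $1$. For two of the padded sequences, the difference of the states is constant after time $H/4$, because $P_a$ annihilates the coordinates with $|w|=j$. Its norm is at least
$$H^{-j}=8^{-j^2}\ge2e^{-Y}.$$
Apply Lemma 5 with each of the $2^d$ padded sequences as $\mathbf a^*$. Any sequence has a nonzero return in at most one of the resulting systems. Lemma 4 gives the claim.

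(iii) Use the base system of (ii), now with $j=H=\lfloor\sqrt L\rfloor$. For each $w\in\{1,2\}^H$, take the reward $R=\chi(y/3)\,y_w/6$. It is $(1,C)$-bounded for an absolute constant $C$, so Assumption 1 holds for large $B_0$. The return is $H^{-H}/6>\varepsilon$ if the actions spell $w$, and is $0$ otherwise. Lemma 4 applies with $p=2^{-H}$. ∎

### 4.3 Rollout Complexity

We now show that the three obstacles in Theorem 2 are the only ones, on the scale of $\ln\ln N$.

**Theorem 3.** *Let $K\ge2$, $B\ge B_0$ and $L=\ln(1/\varepsilon)\ge L_0$, where $B_0$ and $L_0$ are absolute constants. Put $X=B+\psi(L)$. For every sequence $\Lambda$ as in Assumption 1,*
$$\ln\ln N(\varepsilon)=\Theta\big(\psi(X)+\sqrt X+\ln L\big).$$
*The implied constants depend only on $K$, and SRP attains the upper bound.*

*Proof.* Since $\Lambda$ is nondecreasing, there are integers $k\le\lceil L\rceil$ and $q\le\lceil\sqrt X\rceil$ with
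$$\frac Lk+\ln\Lambda_k\le\psi(L)+1,\qquad\frac Xq+\ln\Lambda_q\le\psi(X)+\sqrt X.$$
Let $m$ be the least integer for which $\beta\le e^{-L/k}/6$. By Theorem 1, the regret is at most $\varepsilon$. Moreover,
$$\ln m\le1+\frac{L/k+\ln(24k\Gamma)}{q}+2\ln(2G)=O\Big(\frac{X+\ln L}{q}+\ln\Lambda_q+\ln(Bq)+1\Big).$$
Since $\ln\ln n_0=O(\ln k+q+\ln m)$, the upper bound follows.

For the lower bound, we have $Y\ge cX$. The concavity and the Lipschitz property of $\psi$ give $\psi(Y-3)\ge c\,\psi(X)-3$. For large $L_0$, Theorem 2(iii) gives $\ln\ln N\ge\frac13\ln L\ge1$. Parts (i) and (ii) then give
$$\ln\ln N\ge c'\psi(X)-C',\qquad\ln\ln N\ge c'\sqrt X-C',$$
with positive absolute constants $c'$ and $C'$. The additive constant is absorbed because $\ln\ln N\ge1$. ∎

For finite smoothness, the two bounds have exactly the same exponent.

**Theorem 4.** *Fix $K\ge2$, $r\ge1$ and $B\ge B_0$. For the $C^r$ class, there are constants $c_r,C_r>0$, depending only on $K$, $r$ and $B$, such that for all sufficiently small $\varepsilon$,*
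$$c_r\,\varepsilon^{-1/r^2}\le\ln N(\varepsilon)\le C_r\,\varepsilon^{-1/r^2}\ln(1/\varepsilon).$$
*The lower bound holds in state dimension three and at every horizon $H\ge C_r\varepsilon^{-1/r^2}$.*

*Proof.* With $q=k=r$, we have $\beta=O(m^{-r})$. Theorem 1 gives regret $O(m^{-r^2})$ with $\ln n_0=O(m\ln m)$, which proves the upper bound. As $\psi(x)=x/r$, the integer $m$ in Theorem 2(i) is $\Theta(e^{L/r^2})$, which proves the lower bound. ∎

For comparison, learning general $C^r$ functionals on infinite-dimensional sets also takes exponentially many samples (Kovachki, Lanthaler, & Mhaskar, 2024). Theorem 4 identifies the exponent for optimizing those functionals that are generated by a controlled system.

The next corollary identifies the smoothness that is needed for quasi-polynomial planning.

**Corollary 1.** *Fix $K\ge2$, $B\ge B_0$ and $\Lambda$. Then $N(\varepsilon)\le\exp(L^{O(1)})$ as $\varepsilon\to0$ if and only if $\ln\Lambda_j=O(\ln^2j)$ as $j\to\infty$.*

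*Proof.* Suppose that $\ln\Lambda_j=O(\ln^2j)$. Then $\psi(x)\le1+\ln\Lambda_{\lceil x\rceil}=O(\ln^2x)$, so Theorem 3 gives $\ln\ln N=O(\ln L)$.

Conversely, suppose that $\ln\ln N=O(\ln L)$. Theorem 3 gives $\psi(L)=O(\ln^2L)$. Taking $L=j^2$, we find an index $i$ with $j^2/i+\ln\Lambda_i=O(\ln^2j)$. For large $j$, this forces $i\ge j$. Hence $\ln\Lambda_j\le\ln\Lambda_i=O(\ln^2j)$. ∎

Thus, every Gevrey class admits quasi-polynomial planning, but some classes of infinitely differentiable systems do not. We finally isolate the cost of the physical duration.

**Corollary 2.** *Fix $K\ge2$ and $\varepsilon\le e^{-L_0}$, and let $B\ge B_0$. For the $C^r$ class,*
$$\ln\ln N=\Theta\big(B/r+\sqrt B\big),$$
*uniformly in $r$. For each fixed Gevrey class $\Lambda_j=j^s$, we have $\ln\ln N=\Theta(\sqrt B)$.*

*Proof.* Substitute $\psi(x)=x/r$ and $\psi(x)=O(\ln x)$, respectively, into Theorem 3. ∎

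A long horizon is therefore harmless when it comes from a small time step. When it comes from a long physical duration, the worst-case cost is more than exponential in that duration, even for Gevrey systems.

### 4.4 Unknown Smoothness and Model Uncertainty

The choice of $(m,q,k)$ above uses $B$ and $\Lambda$. This knowledge can be dropped at the price of squaring the budget. Given a large budget $n$, run SRP for every triple with $n_0\le\sqrt n$. There are at most $(\ln n)^3$ such triples. Then roll out their outputs and return the best one. This takes two batches and at most $(\ln n)^3(\sqrt n+1)\le n$ rollouts. Hence, a single planner with no smoothness parameters attains the upper bounds of Theorems 3 and 4.

Kawaguchi et al. (2016) also asked about uncertain models. Suppose that every rollout uses an independent system drawn from a fixed distribution over systems with horizon $H$ that satisfy Assumption 1. The goal is now the action sequence with the best mean return. The map $V\mapsto\hat V$ is linear and does not depend on the system, so the uniform bound in Theorem 1 also holds for the mean return.

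The coefficients of this map have absolute sum at most $(4km)^{k^2}\le n_0$. Repeat each rollout $O(n_0^2\varepsilon^{-2}\ln n_0)$ times. By Hoeffding's inequality, all averages are then accurate to $\varepsilon/n_0$ with probability at least $2/3$, and the regret is at most $6\beta^k+2\varepsilon$. Thus, for known $B$ and $\Lambda$, the upper bounds of Theorems 3 and 4 also hold for this problem. The lower bounds hold because a fixed system is a special case.

## 5. Conclusions

We characterized the number of rollouts needed to compete with all action sequences of a smooth black-box simulator with finitely many actions. For $C^r$ systems of fixed and sufficiently large duration, the logarithm of this number is $\varepsilon^{-1/r^2}$ up to a logarithmic factor. For general smoothness and duration, we determined its double logarithm up to a constant factor. The upper bounds depend on neither the time step nor the state dimension, and they require no policy class.

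The results have several limitations. The constants are large, we have not tested SRP experimentally, and we have no efficient method for constructing $\mathcal D$ or maximizing $\hat V$. Assumption 1 excludes simulators with discontinuous events, so we make no claim about the particular nuclear simulator that motivated the question. The bounds in Theorem 2(ii) and (iii) use a growing state dimension.

Future work could remove the logarithm in Theorem 4, determine $\ln N$ more precisely for very smooth classes, and treat those classes in a fixed state dimension.
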